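# The Price of Best-Channel Scheduling for Digital and Analog Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the digital and analog federated learning (FL) schemes compared by Yao et al., $N$ of $K$ devices are sampled without regard to their channels, and some are then lost to outage or truncation. Scheduling the strongest channels instead, at the same inclusion probabilities, leaves no device with a worse link. We ask whether it can nevertheless make learning worse, and by how much. Under Rayleigh fading, the worst-case aggregation variance is $\Theta(\min\{\sqrt N,\ln K\})$ times that of sampling with replacement, for all $N\le K/2$. The factor is $(\frac14+o(1))\ln K$ when $N\gg\ln^2K$. The upper bounds hold for every finite network, and the sharp constant extends to other fading laws. The logarithmic loss also occurs in the actual optimality gap of both schemes. A different ranking removes it while replacing at most $\sqrt N$ scheduled devices on average.

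## I. Introduction

Yao et al. [1] compare digital and analog uplinks for wireless FL. In both, the parameter server (PS) samples $N$ devices and weights device $k$ by the inverse of its inclusion probability $r_k$. A sampled device with a weak channel is then discarded, by a failed decoding or by truncated channel inversion. It is natural to merge these two selections by moving the truncation thresholds until exactly $N$ devices pass. The result is a weighted best-channel scheduler, of a kind widely used in FL [2], [3].

The convergence bounds of [1] involve only per-device quantities, and this scheduler worsens none of them. However, it couples the devices through a random common threshold, and the covariances of the aggregation weights affect convergence [4]. The analysis in [1] covers arbitrary dependence by Jensen's inequality, at the cost of a factor of order $K$ for equal data weights. The Cauchy–Schwarz inequality reduces this factor to $N$. Neither argument shows whether any loss really occurs.

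Selection by independent scores is known in statistics as order sampling, and Rosén [5] derived its large-population variance. With Rayleigh gains, the rejected devices form a successive sample, in which inclusions can be positively correlated [6]. Bounds based on negative dependence, such as [7], therefore do not apply. The finite-population bound of Ben-Hamou, Peres and Salez [8] does apply, but it depends on the range of the summands and the ratio of the extreme weights. We know of no earlier determination of the worst-case loss at equal inclusion probabilities.

This paper determines that loss. The main contribution is a pair of variance inequalities that hold uniformly over path losses and local data. We match them with a two-class network, using a version of Rosén's formula that we prove for vanishing inclusion probabilities. We then transfer both bounds to digital and analog FL.

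## II. Federated Learning Model

We use the model of [1]. The PS minimizes $F=\sum_{k=1}^K\alpha_kF_k$ on $\mathbb R^d$, where $\alpha_k>0$ and $\sum_k\alpha_k=1$. The minimizers of $F$ and $F_k$ are $\mathbf w^*$ and $\mathbf w_k^*$.

In round $m$, a random set $\mathcal S$ of $N<K$ devices uploads the gradients $\mathbf g_k=\nabla F_k(\mathbf w_m)$. The PS forms an estimate $\hat{\mathbf g}$ of $\mathbf g=\nabla F(\mathbf w_m)$ and sets $\mathbf w_{m+1}=\mathbf w_m-\eta\hat{\mathbf g}$. We write $\chi_k=\mathbf 1\{k\in\mathcal S\}$ and $r_k=\mathbb E\chi_k$. For a random vector, $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$.

## III. Uplink Transmission and Comparison Method

Device $k$ has path loss $L_k$ and fading coefficient $h_k=\rho\hat h_k+\sqrt{1-\rho^2}\,v_k$, with $\rho\in(0,1]$. The estimates $\hat h_k$ and the errors $v_k$ are independent $\mathcal{CN}(0,1)$ variables, drawn afresh in each round.

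### A. Digital and Analog Transmission

Both estimators of [1] have the form

$$\hat{\mathbf g}=\sum_{k\in\mathcal S}\frac{\alpha_k}{r_k}\,\xi_k\tilde{\mathbf g}_k+\bar{\mathbf z}.\tag{1}$$

In the digital scheme, $\tilde{\mathbf g}_k$ is an independent unbiased quantization of $\mathbf g_k$, and $\bar{\mathbf z}=0$. The factor $\xi_k$ is proportional to the indicator that $|h_k|^2$ exceeds the decoding threshold.

In the analog scheme, $\tilde{\mathbf g}_k=\mathbf g_k$ and $\bar{\mathbf z}$ is independent zero-mean noise. For a fixed $\gamma_{\rm th}>0$,

$$\xi_k\propto\mathbf 1\{|\hat h_k|^2\ge\gamma_{\rm th}\}\,\Re\{h_k^*\hat h_k\}/|\hat h_k|^2 .$$

In both schemes we normalize $\mathbb E[\xi_k\mid k\in\mathcal S]=1$ and put $c_k=\mathbb E[\xi_k^2\mid k\in\mathcal S]$.

Sampling is *blind* if $\mathcal S$ is independent of the channels. In that case the digital $c_k$ is the inverse of the decoding probability, and the analog $c_k$ equals

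$$c=e^{\gamma_{\rm th}}+\frac{1-\rho^2}{2\rho^2}\,\mathrm E_1(\gamma_{\rm th})\,e^{2\gamma_{\rm th}}.$$

### B. Best-Channel Scheduling

Given cutoffs $\gamma_1,\dots,\gamma_K>0$, the PS selects the $N$ largest ratios $|\hat h_k|^2/\gamma_k$. The choice $\gamma_k=L_k^{-2}$ selects the largest estimated received gains. Equivalently, the PS ranks the scores

$$T_k=X_k-\ln\gamma_k,\qquad X_k=\ln|\hat h_k|^2.\tag{2}$$

### C. A Benchmark at Equal Inclusion Probabilities

Define

$$\Gamma_{K,N}=\sup\frac{\operatorname{Var}\sum_{k\in\mathcal S}a_k}{\sum_kr_k\|a_k\|^2},\tag{3}$$

where the supremum is over all cutoffs and all deterministic vectors $a_k$, not all zero. In (1), $a_k$ stands for $\alpha_k\mathbf g_k/r_k$.

Subtracting a common vector from the $a_k$ leaves the numerator unchanged. The best such shift turns the denominator into the variance of the sum of $N$ independent draws from $(r_k/N)_k$. Thus $\Gamma_{K,N}$ is the worst-case loss relative to sampling with replacement.

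Blind sampling without replacement need not lose anything. Sampford's design realizes any $r_k\in(0,1)$ with sum $N$, and its ratio in (3) is at most one [9].

## IV. Comparison with Convergence Analysis

### A. Preliminaries

The first three assumptions are used only for the convergence results.

*Assumption 1:* Each $F_k$ is $\mu$-strongly convex and $L$-smooth.

*Assumption 2:* $\|\mathbf w_k^*-\mathbf w^*\|\le\delta$ for every $k$.

*Assumption 3:* $\mathbb E\|\tilde{\mathbf g}_k-\mathbf g_k\|^2\le\phi$ and $\mathbb E\|\bar{\mathbf z}\|^2\le\varphi$.

The scheduling results allow more general fading.

*Assumption 4:* The $X_k$ in (2) are i.i.d. with distribution function $\Psi=1-\bar\Psi$ and a positive continuous density $\psi$ on $\mathbb R$. The hazard rate $\psi/\bar\Psi$ is nondecreasing, and $\kappa=\sup\Psi\bar\Psi/\psi$ is finite.

For real $n>1$, define $x_n$ by $\bar\Psi(x_n)=1/n$, and put

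$$\ell(x)=\kappa\,\frac{\psi(x)}{\bar\Psi(x)},\qquad\Lambda(n)=\ell(x_n).\tag{4}$$

Note that $\Psi\le\min\{1,\ell\}$. Rayleigh fading has $\bar\Psi(x)=\exp(-e^x)$, so $\kappa=1$ and $\Lambda(n)=\ln n$.

**Lemma 1.** In the model of Section III, the estimate (1) is unbiased, and $\mathbb E[\xi_k\mid T_k]$ is nonnegative and nondecreasing in $T_k$. Under best-channel scheduling, each $c_k$ is at most its value under blind sampling.

*Proof:* Unbiasedness follows from the normalization. Condition on $y=|\hat h_k|^2$. The decoding probability is nondecreasing in $y$, because a noncentral chi-square variable increases stochastically with its noncentrality. The analog ratio $\Re\{h_k^*\hat h_k\}/y$ has mean $\rho$ and variance $(1-\rho^2)/(2y)$. This proves the monotonicity. It also gives, in the analog case,

$$c_k=\frac{1+\frac{1-\rho^2}{2\rho^2}\,\mathbb E[1/y\mid y\ge\gamma_{\rm th},\,k\in\mathcal S]}{\Pr\{y\ge\gamma_{\rm th}\mid k\in\mathcal S\}}.$$

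Conditioning on $k\in\mathcal S$ multiplies the density of $y$ by a nondecreasing function. It can therefore only lower this numerator, raise this denominator, and raise the decoding probability. $\square$

Any loss must consequently come from the dependence between devices.

### B. Variance, Convergence and Detailed Comparison

The first theorem lets each summand depend on its own channel, as it does in (1).

**Theorem 1.** Let $(T_k,A_k)\in\mathbb R\times\mathbb R^d$ be independent pairs with almost surely distinct scores. Let $\mathcal S$ index the $N$ largest scores, and suppose that $\mathcal E=\mathbb E\sum_{k\in\mathcal S}\|A_k\|^2$ is finite.

(a) With no further assumption,

$$\operatorname{Var}\sum_{k\in\mathcal S}A_k\le\big(2+2N^{1/4}\big)^2\,\mathcal E.$$

(b) If the scores follow (2) and Assumption 4, and each $\|\mathbb E[A_k\mid T_k=t]\|$ is nondecreasing in $t$, then

$$\operatorname{Var}\sum_{k\in\mathcal S}A_k\le\Big(3+\sqrt{2+\Lambda(K)/4}\Big)^2\,\mathcal E.$$

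*Proof:* See Appendix A. $\square$

Together these bounds have the correct order, and the second has the correct leading constant.

**Theorem 2.** Suppose that Assumption 4 holds and that $\Lambda(n)\sim C(\ln n)^b$ for some $C,b>0$. Then, for all $1\le N\le K/2$,

$$\Gamma_{K,N}=\Theta\big(\min\{\sqrt N,\Lambda(K)\}\big),\tag{5}$$

with constants that depend only on the fading law. If also $K\to\infty$ and $\Lambda(K)=o(\sqrt N)$, then

$$\Gamma_{K,N}=\big(\tfrac14+o(1)\big)\Lambda(K).\tag{6}$$

*Proof:* See Appendix B. $\square$

We now return to Rayleigh fading. Let $\bar\Gamma$ be the smallest of $N$ and the two constants in Theorem 1. Put

$$\nu=\sum_k\frac{\alpha_k^2c_k}{r_k},\qquad\bar\nu=\max_k\frac{\alpha_kc_k}{r_k}.$$

**Corollary 1.** Under Assumptions 1–3 and best-channel scheduling, if $\eta L(1+2\bar\Gamma\bar\nu)\le1$, then both transmission schemes satisfy

$$\mathbb EF(\mathbf w_m)-F(\mathbf w^*)\le\frac L2(1-\eta\mu)^m\|\mathbf w_0-\mathbf w^*\|^2+\frac{\eta L}{2\mu}\big(2\bar\Gamma\nu L^2\delta^2+\nu\phi+\varphi\big).\tag{7}$$

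The next corollary compares the actual limiting gaps $G=\lim_m\mathbb EF(\mathbf w_m)-F(\mathbf w^*)$.

**Corollary 2.** Fix $\rho$, $\gamma_{\rm th}$ and $\epsilon>0$. Consider the limit of high power and fine quantization, with no outage and $\phi=\varphi=0$. For every large $K$, there are $N$, cutoffs taking two values, and scalar quadratic losses with $\alpha_k=1/K$, such that

$$\lim_{\eta\to0}\frac{G^{\rm best}}{G^{\rm blind}}\ge\begin{cases}(\frac14-\epsilon)\ln K&\text{for digital transmission},\\[2pt](\frac14-\epsilon)\,c^{-1}\ln K&\text{for analog transmission}.\end{cases}$$

Here the blind scheduler is Sampford's design with exactly the same inclusion probabilities.

*Proof of Corollaries 1 and 2:* See Appendix C. $\square$

**Table I. Worst-case variance relative to sampling with replacement**

| Scheduler | Ratio |
|---|---|
| Arbitrary design of size $N$ | at most $N$ |
| Ranking of independent scores, worst law and $K$ | $\Theta(\sqrt N)$ |
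| Best channel, Rayleigh, $\ln^2K\ll N\le K/2$ | $\sim\frac14\ln K$ |
| Best channel, log-normal, $\ln K\ll N\le K/2$ | $\sim\frac18\sqrt{\pi\ln K}$ |
| Sampford's design, or the ranking (8) | at most $1$ |

*1) Impact of Device Number:* For equal data weights and $N\le K/2$, the heterogeneity term in [1] is of order $K\nu$. Corollary 1 replaces $K$ by at most $(\frac14+o(1))\ln K$, and Corollary 2 shows that the logarithm cannot be removed. The quantization and receiver-noise terms carry no such factor.

*2) Impact of the Fading Law:* The loss comes from the growth of the hazard rate. When a distant device is selected, its score is usually barely above the common threshold. A small change in that threshold, caused by the fading of the nearby devices, therefore moves many distant devices in or out together. In the extremal Rayleigh network, the distant class holds a fraction $O(1/\ln K)$ of the slots but absorbs half of the fluctuation.

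For log-normal gains, scale invariance lets us take $X_k$ standard normal. The inequality $\Psi\bar\Psi\le\frac14e^{-x^2/2}$, with equality at zero, gives $\kappa=\sqrt{2\pi}/4$. The hazard rate at $x_K$ is asymptotic to $\sqrt{2\ln K}$. Substitution in (6) gives the entry in Table I.

*3) Impact of the Ranking Statistic:* Under Rayleigh fading, consider ranking by

$$\frac{e^{|\hat h_k|^2}-1}{e^{\gamma_k}-1}.\tag{8}$$

Since $e^{-|\hat h_k|^2}$ is uniform, this is Rosén's Pareto sampling [5], with the channels as its random numbers. The variance statement below follows from the negative dependence found by Brändén and Jonasson [10]. We include the short argument.

**Proposition 1.** Scale the cutoffs so that $\sum_ke^{-\gamma_k}=N$, which does not change the best-channel set $\mathcal S$. Let $\mathcal S'$ be the set selected by (8). Then $\mathbb E|\mathcal S\setminus\mathcal S'|\le\sqrt N$. The ratio (3) for $\mathcal S'$, with its own inclusion probabilities, is at most one.

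*Proof:* The size of $\mathcal S_0=\{k:|\hat h_k|^2>\gamma_k\}$ has mean $N$ and variance at most $N$. Either both selected sets contain $\mathcal S_0$, or both lie inside it. Hence $|\mathcal S\setminus\mathcal S'|\le\big||\mathcal S_0|-N\big|$, which proves the first claim.

Put $o_k=1/(e^{\gamma_k}-1)$. The score (8) exceeds $t$ with probability $o_k/(o_k+t)$. Integrating over the best rejected score gives

$$\Pr\{\mathcal S'=I\}=\sum_{j\notin I}C_j\prod_{k\in I\cup\{j\}}o_k,\qquad C_j=\int_0^\infty\frac{t^{K-N-1}\,dt}{(o_j+t)\prod_{l=1}^K(o_l+t)}.$$

The generating polynomial of $\mathcal S'$ is therefore $\sum_jC_j\,\partial_{z_j}e_{N+1}(o_1z_1,\dots,o_Kz_K)$, where $e_{N+1}$ is the elementary symmetric polynomial. It is real stable, being a derivative of a real stable polynomial in a positive direction. A homogeneous real stable polynomial with nonnegative coefficients is log-concave on the positive orthant [11]. The Hessian of its logarithm at $\mathbf 1$ is $\operatorname{Cov}(\chi)-\operatorname{diag}(r)$, which is thus negative semidefinite. $\square$

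The logarithm of the numerator in (8) is logistic, for which $\Lambda\le1$. By Theorem 1(b), (7) then holds with $\bar\Gamma=21$ for every $K$, including outage and truncation.

*Remark 1:* The loss concerns the fixed weights $1/r_k$ in (1). Rank conditioning [12] replaces them by $e^{\gamma_k\theta}$, where $\theta$ is the largest rejected ratio, and makes the weighted inclusions uncorrelated. Their second moments are $\mathbb Ee^{\gamma_k\theta_k}$, where $\theta_k$ is the $N$th largest ratio among the other devices. This is infinite whenever $\gamma_k$ is at least the sum of the $N$ smallest other cutoffs. That remedy therefore has no guarantee uniform over path losses.

## V. Numerical Results

We evaluate the large-population limit of Lemma 3 in Appendix B; no simulation is involved. Take two Rayleigh classes with cutoffs $\gamma_i=\ln(1/r_i)$ and sizes satisfying $K_1r_1\gamma_1\sim K_2r_2\gamma_2\to\infty$. Let $a_k$ indicate class 2, and put $q_i=(1-r_i)/\gamma_i$. Relative to sampling with replacement, the variances under (2) and (8) tend respectively to

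$$\frac{(\gamma_1+\gamma_2)(q_1+q_2)}4\qquad\text{and}\qquad\frac{(\gamma_1+\gamma_2)\,q_1q_2}{q_1+q_2}.$$

**Table II. Limiting variance ratios for $r_1=0.9$**

| $r_2$ | Path-loss gap $\gamma_2/\gamma_1$ | Best channel | Ranking (8) |
|---|---|---|---|
| $10^{-1}$ | 13.4 dB | 0.81 | 0.67 |
| $10^{-2}$ | 16.4 dB | 1.37 | 0.83 |
| $10^{-3}$ | 18.2 dB | 1.92 | 0.88 |
| $10^{-4}$ | 19.4 dB | 2.46 | 0.91 |

A moderate path-loss gap suffices, but the effect requires many rarely scheduled devices.

## VI. Conclusion

Best-channel scheduling can raise the error floor of digital and analog FL even though it degrades no individual link. Under Rayleigh fading, its worst-case variance loss has order $\min\{\sqrt N,\ln K\}$, and is asymptotic to $\frac14\ln K$ when $N\gg\ln^2K$. Ranking by (8) avoids the loss with nearly the same schedule. The lower-order terms in Theorem 1 are not optimized, and we have not determined the leading constant when $\sqrt N=O(\ln K)$.

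## Appendix A: Proof of Theorem 1

### Part (a)

Let $q=\lceil\sqrt N\rceil$. Give the device with the $n$th largest score the weight $\min\{1,(N-n)_+/q\}$, and let $Z$ be the weighted sum of the $A_k$. The remainder $\sum_{\mathcal S}A_k-Z$ involves at most $q$ members of $\mathcal S$, with coefficients in $[0,1]$. Its second moment is therefore at most $q\mathcal E$.

Let $Z^{(i)}$ be the same weighted sum after deleting device $i$ and ranking again. It equals $Z$ if $i\notin\mathcal S$. If $i\in\mathcal S$, the deletion removes the term of $i$ and adds $1/q$ to the weights of at most $q$ members of $\mathcal S$. Hence

$$\|Z-Z^{(i)}\|\le\|A_i\|+\Big(\frac1q\sum_{k\in\mathcal S}\|A_k\|^2\Big)^{1/2}.$$

The Efron–Stein inequality [13] gives $\operatorname{Var}Z\le\sum_i\mathbb E\|Z-Z^{(i)}\|^2\le(1+\sqrt{N/q})^2\mathcal E$. Adding the two standard deviations proves (a), since $1+\sqrt{N/q}+\sqrt q\le2+2N^{1/4}$.

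### Part (b)

The case $N=1$ is immediate, so let $N\ge2$ and write $\Lambda=\Lambda(K)$. The constant $\frac14$ comes from the following inequality.

**Lemma 2.** For positive $\ell_1,\dots,\ell_N$ with sum $U$, and $\beta_i=\min\{1,\ell_i\}$,

$$H:=\sum_i\frac{\beta_i}{U(U-\ell_i)}\sum_{j\ne i:\ \ell_j\le\Lambda}\ell_j^2\ \le\ 2+\frac\Lambda4.$$

*Proof:* Put $V=\sum_i\beta_i$ and $W=U-V=\sum_i(\ell_i-1)_+$. Each inner sum is at most $(U-\ell_i)^2$, so $H\le V$. We may thus assume $U\ge V>1+\Lambda/4$.

For $\ell_j\le\Lambda$ we have $\ell_j^2\le\ell_j+\Lambda(\ell_j-1)_+$. With $W_i=W-(\ell_i-1)_+$, the $i$th inner sum divided by $U-\ell_i$ is at most

$$1+\frac{\Lambda W_i}{W_i+V-\beta_i}\le1+\frac{\Lambda W}{U-1}.$$

Since $VW\le U^2/4$, we obtain $H\le1+\frac\Lambda4\cdot\frac U{U-1}\le2+\frac\Lambda4$. $\square$

*Step 1: Reduce to conditional means.* Let $a_k(t)=\mathbb E[A_k\mid T_k=t]$. Replacing each $A_k$ by $a_k(T_k)$ lowers both the variance and $\mathcal E$ by the same amount, namely $\mathbb E\sum_{\mathcal S}\|A_k-a_k(T_k)\|^2$. The claimed constant exceeds one, so we may assume $A_k=a_k(T_k)$.

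*Step 2: Remove the last selected device and the very large gains.* Let $J$ be the lowest-ranked member of $\mathcal S$, and let $\tau=T_J$. Call $k$ exceptional if $X_k>x_K$. Define

$$b_k(t)=a_k(t)\mathbf 1\{t+\ln\gamma_k\le x_K\},\qquad Z=\sum_{k\in\mathcal S\setminus\{J\}}b_k(T_k).$$

The remainder $Z'=\sum_{\mathcal S}A_k-Z$ involves only $J$ and exceptional members of $\mathcal S$. Let $n_k$ count the exceptional devices other than $k$. By Cauchy–Schwarz,

$$\|Z'\|^2\le\sum_k(2+n_k)\chi_k\|A_k\|^2.$$

Given $T_k$, the variable $\chi_k$ is nonincreasing in the other scores, while $n_k$ is nondecreasing. By Harris's inequality [13], their conditional covariance is nonpositive. As $\mathbb En_k\le1$,

$$\mathbb E\|Z'\|^2\le3\mathcal E.\tag{9}$$

*Step 3: Reveal the scores from below.* Write $\Psi_i,\bar\Psi_i,\psi_i,\ell_i$ for the functions $\Psi,\bar\Psi,\psi,\ell$ evaluated at $t+\ln\gamma_i$. Realize the $T_i$ as the lowest points of independent Poisson processes on $\mathbb R$ with intensities $\psi_i/\bar\Psi_i$. Let $\mathcal F_t$ be generated by all points below $t$.

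For a square-integrable functional $Y$, let $D_{i,t}Y$ be the change caused by adding the point $t$ to process $i$. The variance identity of Last and Penrose [14], applied to each coordinate, states that

$$\operatorname{Var}Y=\sum_i\int\mathbb E\big\|\mathbb E[D_{i,t}Y\mid\mathcal F_t]\big\|^2\,\frac{\psi_i(t)}{\bar\Psi_i(t)}\,dt.\tag{10}$$

Let $\mathcal S_i$ be the best $N-1$ devices other than $i$. Let $J_i$ be its lowest-ranked member, with score $\sigma_i$. Then $i\in\mathcal S\setminus\{J\}$ exactly when $T_i>\sigma_i$. Up to a term that does not involve $T_i$, the sum $Z$ equals

$$Z_i-\mathbf 1\{T_i>\sigma_i\}\,b_{J_i}(\sigma_i),\qquad\text{where }Z_i=\mathbf 1\{T_i>\sigma_i\}\,b_i(T_i).$$

Adding a point replaces $T_i$ by $\min\{T_i,t\}$. Therefore

$$D_{i,t}Z=D_{i,t}Z_i+B_{i,t},\qquad B_{i,t}=\mathbf 1\{t\le\sigma_i<T_i\}\,b_{J_i}(\sigma_i).$$

Apply Minkowski's inequality in (10). The contribution of $D_{i,t}Z_i$ is one of the nonnegative terms of (10) for $Y=Z_i$, so these contributions total at most $\sum_i\operatorname{Var}Z_i\le\mathcal E$. Hence

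$$\sqrt{\operatorname{Var}Z}\le\sqrt{\mathcal E}+\sqrt R,\qquad R=\sum_i\int\mathbb E\big\|\mathbb E[B_{i,t}\mid\mathcal F_t]\big\|^2\frac{\psi_i(t)}{\bar\Psi_i(t)}\,dt.\tag{11}$$

*Step 4: Average over the device at the threshold.* Let $\mathcal H_i$ be generated by $\sigma_i$ and by the points of the other processes strictly below $\sigma_i$. It determines $\mathcal S_i$. Given $\mathcal H_i$, the probability that $J_i=j\in\mathcal S_i$ is proportional to $\psi_j(\sigma_i)\prod_{l\in\mathcal S_i\setminus\{j\}}\bar\Psi_l(\sigma_i)$, and hence to $\ell_j(\sigma_i)$. Thus

$$\bar b_i:=\mathbb E[b_{J_i}(\sigma_i)\mid\mathcal H_i]=\frac{\sum_{j\in\mathcal S_i}\ell_j(\sigma_i)\,b_j(\sigma_i)}{\sum_{j\in\mathcal S_i}\ell_j(\sigma_i)}.$$

On $\{t\le\sigma_i\}$, the points of the other processes below $t$ are determined by $\mathcal H_i$. Process $i$ is independent of the others, so

$$\mathbb E[B_{i,t}\mid\mathcal F_t]=\frac{\mathbf 1\{T_i\ge t\}}{\bar\Psi_i(t)}\;\mathbb E\big[\mathbf 1\{t\le\sigma_i\}\bar\Psi_i(\sigma_i)\,\bar b_i\bigm|\mathcal F_t\big].$$

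The two factors on the right are independent. Jensen's inequality and $\int_{-\infty}^\sigma\psi_i/\bar\Psi_i^2=\Psi_i(\sigma)/\bar\Psi_i(\sigma)$ give

$$R\le\sum_i\mathbb E\big[\bar\Psi_i(\sigma_i)\Psi_i(\sigma_i)\|\bar b_i\|^2\big]=\sum_i\mathbb E\big[\mathbf 1\{T_i>\sigma_i\}\Psi_i(\sigma_i)\|\bar b_i\|^2\big].$$

On $\{T_i>\sigma_i\}$ we have $\sigma_i=\tau$ and $\mathcal S_i=\mathcal S\setminus\{i\}$. Now condition on $(\mathcal S,\tau)$, evaluate all functions at $\tau$, and put $U=\sum_{j\in\mathcal S}\ell_j$. For $i\in\mathcal S$, the event $J\ne i$ has conditional probability $(U-\ell_i)/U$. Since $\Psi_i\le\beta_i=\min\{1,\ell_i\}$,

$$R\le\mathbb E\sum_{i\in\mathcal S}\frac{\beta_i}{U(U-\ell_i)}\Big\|\sum_{j\in\mathcal S\setminus\{i\}}\ell_jb_j\Big\|^2.$$

If $b_j(\tau)\ne0$, then $\ell_j(\tau)\le\Lambda$, because the hazard rate is nondecreasing. Also, $\|b_j(\tau)\|\le\|a_j(T_j)\|$ for $j\in\mathcal S$, by the monotonicity hypothesis. Cauchy–Schwarz and Lemma 2 therefore give $R\le(2+\Lambda/4)\mathcal E$. Combining this with (9), (11) and $1+\sqrt3<3$ proves (b). $\square$

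## Appendix B: Proof of Theorem 2

The upper bounds follow from Theorem 1. For the lower bounds, take two classes, with $K_i$ devices of cutoff $e^{z_i}$ in class $i$. Let $n_i(t)$ count the scores above $t$ in class $i$, and put

$$\bar n_i=K_i\bar\Psi(z_i),\qquad s_i^2=K_i\Psi(z_i)\bar\Psi(z_i),\qquad u_i=K_i\psi(z_i).$$

Write $s^2=s_1^2+s_2^2$ and $u=u_1+u_2$. Schedule $N'=\lfloor\bar n_1+\bar n_2\rfloor$ devices, and let $M$ count those from class 2. The variance below is Rosén's expression [5] for two classes.

**Lemma 3.** Consider a sequence of such networks with $s\to\infty$. Suppose that, for $i=1,2$ and each fixed $C'$, the ratio $\psi(z_i+t)/\psi(z_i)$ tends to $1$ uniformly on $|t|\le C's/u$. Then $\mathbb E(M-\bar n_2)^4=O(s^4)$, and

$$\mathbb EM=\bar n_2+o(s),\qquad\operatorname{Var}M=\frac{u_2^2s_1^2+u_1^2s_2^2}{u^2}+o(s^2).$$

*Proof:* The variables $\varepsilon_i=n_i(0)-\bar n_i$ are independent centered binomials with variances $s_i^2$. For $t=ys/u$ with $y$ fixed, $|n_i(t)-n_i(0)|$ is binomial with mean $(1+o(1))u_i|t|=O(s)$. Hence

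$$n_i(t)=\bar n_i+\varepsilon_i-u_it+o_P(s).$$

By monotonicity, this holds uniformly for bounded $y$.

The best rejected score $t^*$ satisfies $n_1(t^*)+n_2(t^*)=N'$. Since $(\varepsilon_1+\varepsilon_2)/s$ is tight, so is $ut^*/s$, and $ut^*=\varepsilon_1+\varepsilon_2+o_P(s)$. Therefore

$$M=n_2(t^*)=\bar n_2+\frac{u_1\varepsilon_2-u_2\varepsilon_1}{u}+o_P(s).$$

Finally, $|M-n_2(0)|\le|\varepsilon_1+\varepsilon_2|+1$ and $\mathbb E\varepsilon_i^4\le3s_i^4+s_i^2$. This proves the fourth-moment bound, which makes the remainder $o(s)$ in $L^2$. $\square$

*The extremal network.* Let $K'\to\infty$ and write $\Lambda'=\Lambda(K')$. Choose $M_0\le\Lambda'^2$ with $M_0/\Lambda'\to\infty$. Fix $z_1$, and put $\kappa_1=\Psi(z_1)\bar\Psi(z_1)/\psi(z_1)$. Set

$$z_2=x_{K'/M_0},\qquad K_1=\Big\lceil\frac{M_0\Lambda'}{\kappa\,\psi(z_1)}\Big\rceil,\qquad K_2=K'-K_1.$$

Both $M_0$ and $K_1$ are at most polylogarithmic in $K'$. Consequently $\Lambda(K'/M_0)\sim\Lambda'$, and

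$$\bar n_2\sim M_0,\qquad u_1\sim u_2\sim\frac{M_0\Lambda'}\kappa,\qquad s^2\sim\frac{\kappa_1}\kappa M_0\Lambda',\qquad N'=\Theta(M_0\Lambda').$$

In particular, $s=o(M_0)$.

The density condition of Lemma 3 holds for class 1 because $s/u\to0$. For class 2, the hazard rate is $(1+o(1))\Lambda'/\kappa$ wherever $\bar\Psi$ is within a factor two of $M_0/K'$. Across the window, $\ln\bar\Psi$ therefore changes by $O(\Lambda's/u)=O(s/M_0)=o(1)$. The density is the product of the hazard rate and $\bar\Psi$, so the condition holds here too.

Let $a_k$ indicate class 2. By Lemma 3, the ratio in (3) is

$$\frac{\operatorname{Var}M}{\mathbb EM}\sim\frac{s^2}{4M_0}\sim\frac{\kappa_1}{\kappa}\cdot\frac{\Lambda'}4.\tag{12}$$

The choice of $z_1$ brings $\kappa_1/\kappa$ arbitrarily close to one.

*Other values of $K$ and $N$.* We can add devices of value zero whose cutoffs tend to $0$ or to $\infty$. In the limit they are always selected or never selected. Hence $\Gamma_{K,N}\ge\Gamma_{K',N'}$ whenever $N\ge N'$ and $K-N\ge K'-N'$. In particular, $\Gamma_{K,N}\ge\Gamma_{2,1}=1$.

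Suppose that $N\le K/2$, $K'\le K/2$, $K'\to\infty$ and $\Lambda'=o(\sqrt N)$. The choice $M_0=\min\{\Lambda'^2,\sqrt N\}$ gives $N'=o(N)$, so (12) yields

$$\Gamma_{K,N}\ge\big(\tfrac14-o(1)\big)\Lambda(K').\tag{13}$$

Taking $K'=\lfloor K/2\rfloor$ proves (6).

For (5), put $Q=\min\{\sqrt N,\Lambda(K)\}$ and suppose that $\Gamma_{K,N}/Q\to0$ along some sequence. Then $Q\to\infty$. Choose $K'$ with $\Lambda(K')\sim\sqrt{\Gamma_{K,N}Q}$. This quantity tends to infinity and is $o(Q)$, so (13) applies. It gives $\sqrt{\Gamma_{K,N}/Q}\ge\frac14-o(1)$, a contradiction. $\square$

## Appendix C: Proofs of the Corollaries

*Corollary 1.* Given the channels, the quantization errors and the receiver noise are independent and centered. They contribute at most $\nu\phi+\varphi$ to the variance. By Lemma 1, Theorem 1 applies to $A_k=\alpha_k\xi_k\mathbf g_k/r_k$, and Cauchy–Schwarz gives the alternative constant $N$. Thus, given $\mathbf w_m$,

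$$\operatorname{Var}\hat{\mathbf g}\le\bar\Gamma\sum_k\frac{\alpha_k^2c_k}{r_k}\|\mathbf g_k\|^2+\nu\phi+\varphi.$$

The rest is the standard expected-smoothness argument [15]. Put $\mathbf e_m=\mathbf w_m-\mathbf w^*$. Cocoercivity and Assumption 2 give $\|\mathbf g\|^2\le L\langle\mathbf g,\mathbf e_m\rangle$ and

$$\|\mathbf g_k\|^2\le2L\langle\mathbf g_k-\nabla F_k(\mathbf w^*),\mathbf e_m\rangle+2L^2\delta^2.$$

The inner products are nonnegative, so

$$\mathbb E\|\hat{\mathbf g}\|^2\le L(1+2\bar\Gamma\bar\nu)\langle\mathbf g,\mathbf e_m\rangle+\Sigma,\qquad\Sigma=2\bar\Gamma\nu L^2\delta^2+\nu\phi+\varphi.$$

Unbiasedness, the step-size condition and $\langle\mathbf g,\mathbf e_m\rangle\ge\mu\|\mathbf e_m\|^2$ now yield

$$\mathbb E\|\mathbf e_{m+1}\|^2\le(1-\eta\mu)\,\mathbb E\|\mathbf e_m\|^2+\eta^2\Sigma.$$

Iterating and using $L$-smoothness proves (7). $\square$

*Corollary 2.* Use the extremal network with $K'=K$, $M_0=\ln^2K$, $N=N'$ and $\kappa_1$ close to one. Put

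$$a_k=\mathbf 1\{k\text{ is in class }2\}-\frac{\mathbb EM}N,\qquad F_k(w)=\tfrac12(w+Kr_ka_k)^2.$$

Then $\sum_kr_ka_k=0$, so $w^*=0$. Rescaling the $a_k$ meets any prescribed $\delta>0$ without changing the ratio of the gaps.

For either scheduler, $\hat g=Yw+Z$, where $Y=\sum_{\mathcal S}\xi_k/(Kr_k)$ has mean one and $Z=\sum_{\mathcal S}\xi_ka_k$ has mean zero. For small $\eta$ we have $\mathbb Ew_m\to0$, and the recursion for $\mathbb Ew_m^2$ gives

$$G=\frac{\eta\operatorname{Var}Z}{4-2\eta\,\mathbb EY^2}.$$

It remains to compare the values of $\operatorname{Var}Z$.

In the digital case $\xi_k=1$. Best-channel scheduling gives $\operatorname{Var}Z=\operatorname{Var}M$, while Sampford's design gives at most $\sum_kr_ka_k^2\le\mathbb EM$. The claim follows from (12).

In the analog case, Sampford's design gives at most $\sum_kr_ka_k^2+(c-1)\sum_kr_ka_k^2\le c\,\mathbb EM$. For best-channel scheduling, note that $\mathbb EM/N=O(1/\ln K)$. By Theorem 1 and Lemma 1, the class-1 part of $Z$ has variance at most

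$$\bar\Gamma cN(\mathbb EM/N)^2=O(M_0)=o(s^2).$$

Let $M'$ count the selected class-2 devices that pass truncation. Given the channel estimates, the class-2 part of $Z$ has mean equal to $M'$ times a constant that is at least $1-o(1)$. Since $t^*\to0$ in probability and $z_2\to\infty$, we have $\Pr\{M'\ne M\}\to0$.

Write $\operatorname{Var}M'$ as half the mean squared difference of two independent copies, and restrict to the event that $M'=M$ in both. The fourth-moment bound of Lemma 3 then gives $\operatorname{Var}M'\ge\operatorname{Var}M-o(s^2)$. Hence $\operatorname{Var}Z\ge(1-o(1))\operatorname{Var}M$, and (12) completes the proof. $\square$

## References

[1] J. Yao, W. Xu, Z. Yang, X. You, M. Bennis, and H. V. Poor, "Digital versus analog transmissions for federated learning over wireless networks," arXiv:2402.09657. Extended version: arXiv:2405.17759.

[2] H. H. Yang, Z. Liu, T. Q. S. Quek, and H. V. Poor, "Scheduling policies for federated learning in wireless networks," arXiv:1908.06287.

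[3] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Convergence of update aware device scheduling for federated learning at the wireless edge," arXiv:2001.10402.

[4] Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi, "A general theory for client sampling in federated learning," arXiv:2107.12211.

[5] B. Rosén, "Asymptotic theory for order sampling" and "On sampling with probability proportional to size," *J. Statist. Plann. Inference*, vol. 62, 1997.

[6] K. S. Alexander, "A counterexample to a correlation inequality in finite sampling," *Ann. Statist.*, vol. 17, 1989.

[7] P. Bertail and S. Clémençon, "Sharp exponential inequalities in survey sampling: conditional Poisson sampling schemes," arXiv:1610.03776.

[8] A. Ben-Hamou, Y. Peres, and J. Salez, "Weighted sampling without replacement," arXiv:1603.06556.

[9] S. Gabler, "A comparison of Sampford's sampling procedure versus unequal probability sampling with replacement," *Biometrika*, vol. 68, 1981.

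[10] P. Brändén and J. Jonasson, "Negative dependence in sampling," *Scand. J. Statist.*, vol. 39, 2012.

[11] P. Brändén and J. Huh, "Lorentzian polynomials," *Ann. of Math.*, vol. 192, 2020.

[12] N. Duffield, C. Lund, and M. Thorup, "Priority sampling for estimation of arbitrary subset sums," *J. ACM*, vol. 54, 2007; E. Cohen and H. Kaplan, "Tighter estimation using bottom-k sketches," *Proc. VLDB Endow.*, vol. 1, 2008.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[14] G. Last and M. D. Penrose, "Poisson process Fock space representation, chaos expansion and covariance inequalities," *Probab. Theory Relat. Fields*, vol. 150, 2011.

[15] R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik, "SGD: General analysis and improved rates," in *Proc. ICML*, 2019.
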